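\documentclass{amsart}
\usepackage{amssymb,amsmath,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\eu}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ext}{ext}

\begin{document}

\begin{abstract}
A plant that outsources its controller can hide its data behind a symmetry of its dynamics. In the scheme of Sultangazin and Tabuada this symmetry is affine and fixed, so a slow leak of side knowledge can exhaust it. We ask how fast it can be replaced while the cloud keeps working with the same model. We allow all continuous, invertible, memoryless, time-varying changes of variables on a two-sided time axis, and count the free parameters they introduce per step. We determine this rate for generic discrete-time linear plants with $n$ states, $m$ inputs and $p$ outputs. Two explicit inequalities in $(n,m,p)$ separate two regimes. If either fails, every plant has symmetries containing arbitrary functions, and the rate is infinite. If both hold, all symmetries of a generic plant are affine, and the rate is given by a finite formula over the integer points of a quadric. When $4p(n-p)\geq 9m^2$, a generic plant can only multiply its signals by one constant and add a trajectory to them. The constant $9/4$ is optimal.
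\end{abstract}

\title[Symmetries for key refreshing in control over the cloud]{Nonlinear and time-varying symmetries for key refreshing in control over the cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\subsection{Motivation}
A cloud that computes optimal inputs needs a model, a cost, constraints and measurements. Sultangazin and Tabuada \cite{ST} observed that all of these can be sent in secret coordinates. Their key consists of a state feedback and affine changes of coordinates in the state, input and output spaces. When the cloud already knows the model, the key must be a symmetry of that model. Privacy is measured by the dimension of the set of data consistent with the exchanged messages, and each independent scalar that the cloud learns about the key removes one dimension.

A control loop, however, may run for years, whereas such a key has finitely many parameters. It is natural to let the key drift, or to make it nonlinear. Neither can be done freely. The cloud receives a model once and uses it to estimate and predict the state, so the encoded signals must keep obeying that model. This couples the keys used at consecutive times. In this paper we determine how much freedom the coupling leaves.

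\subsection{Related work}
The closest work is \cite{ST}, which bounds the dimension of the group of constant affine symmetries and computes it for prime systems. Hosseinalizadeh, Schl\"uter, Schulze Darup and Monshizadeh \cite{HSSM} show that structural side knowledge can undermine the scheme. Their Remarks 5 and 6 extend the attack to a new isomorphism for each optimization problem and to polynomial feedback. Both variants alter the model given to the cloud, while we keep it fixed. Key updates have also been studied in encrypted control \cite{PK}, where the key need not respect the dynamics.

Nonlinear symmetries of feedback linearizable systems were described by Respondek \cite{Res}, in continuous time and with no measured output to preserve. They depend on arbitrary functions. Our rigidity result is closer in spirit to versions of the fundamental theorem of affine geometry with finitely many directions \cite{AS}. We also use the classical criterion for a system of partial differential equations to be of finite type \cite{Sp}.

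To count affine keys we use quiver representations, whose role in systems theory goes back to Hazewinkel \cite{Haz}. We rely on the theory of general representations of Kac \cite{Kac} and Schofield \cite{Sch92}. Recursive algorithms for decomposing a general representation appear in \cite{Sch01,DW02}, and \cite[Section 6]{DW02} describes the possible decompositions for quivers with three vertices. The idea that exceptional objects correct a naive count of parameters comes from Dr\'ezet and Le Potier \cite{DLP}. Our problem additionally requires comparing a representation with a twisted copy of itself, and the formula we obtain involves no recursion.

\subsection{Contributions}
We consider controllable discrete-time linear plants and continuous memoryless keys defined for all integer times. The contributions are the following:
\begin{enumerate}
\item we show that the keys of any plant either contain arbitrary functions or are all polynomial of bounded degree (Proposition \ref{pr:shear});
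\item we find exactly the dimensions $(n,m,p)$ in which all keys of a generic plant are affine (Theorem \ref{th:rigid});
\item we compute the refresh rate of a generic plant in all dimensions, show that no plant has a smaller rate, and generate affine keys at the best possible rate (Theorem \ref{th:main} and Algorithm \ref{alg});
\item we show that a generic plant has only trivial keys when $4p(n-p)\geq 9m^2$, with an optimal constant (Corollary \ref{co:trivial}).
\end{enumerate}
Section \ref{se:side} relates a finite rate to the amount of side knowledge that can be tolerated. As in \cite{ST}, our guarantees concern dimensions of uncertainty sets. They are not statistical or cryptographic guarantees.

\section{Problem Definition}

\subsection{Plant dynamics and control objective}
We consider plants $\Sigma=(A,B,C)$ given by:
\begin{equation}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad k\in\Z,
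\end{equation}
where $x_k\in\R^n$, $u_k\in\R^m$, $y_k\in\R^p$ and $1\leq m,p\leq n$. Throughout, $(A,B)$ is controllable, $B$ is injective and $C$ is surjective. An affine plant reduces to this form by moving the origin to an equilibrium. The two-sided time axis excludes freedom that exists only at start-up. A property holds for a \emph{generic} plant if it holds outside a proper algebraic subset of the triples $(A,B,C)$.

Let $\eta_k=(x_k,u_k)$, $E=[\,I\ \ 0\,]$ and $H=[\,A\ \ B\,]$, so that $x_k=E\eta_k$ and $x_{k+1}=H\eta_k$. The objective is to minimize a sum of quadratic stage costs $J_k(\eta_k)$ subject to affine constraints $D_k(\eta_k)\leq0$. Costs and constraints are private and may change with time.

\subsection{Attack model and privacy objectives}
The cloud follows the protocol and records all messages. It receives a model once. Afterwards it receives encoded measurements, stage costs and constraints.

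\begin{definition}
An \emph{endomorphism} of $\Sigma$ is a sequence $\psi=(L_k,P_k,S_k)_{k\in\Z}$ of continuous self-maps of $\R^{n+m}$, $\R^n$ and $\R^p$ such that:
\begin{equation}\label{eq:key}
E\circ L_k=P_k\circ E,\qquad H\circ L_k=P_{k+1}\circ H,\qquad C\circ P_k=S_k\circ C.
\end{equation}
It is a \emph{key} if all of these maps are homeomorphisms.
\end{definition}

Equations \eqref{eq:key} say that the maps $P_k$ take state trajectories to state trajectories and that the encoded output can be computed from the measured one. The maps $P_k$ determine $L_k$ and $S_k$. The constant affine keys form the symmetry group $\K_{n,m,p}(\Sigma)$ of \cite{ST}. If the plant announces an isomorphic model instead of $\Sigma$, the admissible encoders are the keys of $\Sigma$ followed by one fixed isomorphism. Hence the questions below are the same in all three scenarios of \cite{ST}.

Let $\K_T(\Sigma)$ be the set of restrictions of keys to $0\leq k<T$. Its dimension is the supremum of the $j$ for which there is an injection $\R^j\to\K_T(\Sigma)$ that is continuous for pointwise convergence. For a manifold this is the usual dimension, by invariance of domain. The \emph{refresh rate} of $\Sigma$ is:
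\[
R(\Sigma)=\limsup_{T\to\infty}\frac{\dim\K_T(\Sigma)}{T}.
\]

\begin{problem}[Nonlinear keys]\label{pb:1}
For which $(n,m,p)$ does a generic plant have a key that is not affine?
\end{problem}

\begin{problem}[Key refreshing]\label{pb:2}
What is the refresh rate of a generic plant, and how can it be attained?
\end{problem}

Every plant has the \emph{trivial keys} $P_k(x)=tx+\xi_k$, where $t\neq0$ is a constant and $\xi$ is a state trajectory. Thus $R(\Sigma)\geq m$. A trivial key masks the trajectory, but it reveals the tracking errors, the Hessians of the costs and the normals of the constraints, up to the single number $t$. The interest therefore lies in the excess $R(\Sigma)-m$.

\section{Nonlinear symmetries of control systems}

In this section we solve Problem \ref{pb:1}. Let $\T$ be the space of state trajectories, let $\T_I$ consist of those vanishing outside an interval $I$, and let $(\sigma w)_k=w_{k+1}$.

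A constant linear isomorphism conjugates the keys of one plant to those of another. We may therefore put $(A,B)$ in Brunovsk\'y form \cite{Bru}, with $m$ chains of delays whose lengths $\kappa_1,\dots,\kappa_m$ sum to $n$. Trajectories then correspond to arbitrary values of the \emph{flat variables} $z^{(i)}_k$ through:
\[
x_k=\big(z^{(i)}_k,\dots,z^{(i)}_{k+\kappa_i-1}\big)_{i=1}^m.
\]
An \emph{impulse} is a trajectory with one flat variable equal to one and all others zero. Its support consists of $\kappa_i$ consecutive times, and the corresponding flat variable can be read from the state at each of them. For finite $I$, the space $\T_I$ is spanned by the impulses it contains, so:
\begin{equation}\label{eq:dimT}
\dim\T_I=\sum_{i=1}^m\max\{0,|I|-\kappa_i+1\}.
\end{equation}

\begin{lemma}\label{le:smooth}
Every endomorphism is a pointwise limit of smooth endomorphisms.
\end{lemma}
\begin{proof}
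Take a random trajectory whose flat variables are independent and have a common smooth, compactly supported density. Each of $\eta_k$, $x_k$, $y_k$ is a surjective linear image of finitely many flat variables, so it also has such a density. Put $P_k^\varepsilon(x)=\mathbb{E}\,P_k(x+\varepsilon x_k)$, and define $L_k^\varepsilon$ and $S_k^\varepsilon$ likewise from $\eta_k$ and $y_k$. These convolutions are smooth, satisfy \eqref{eq:key}, and converge to the original maps as $\varepsilon\to0$.
\end{proof}

\begin{definition}
A \emph{shear} is a pair $(\xi,\varphi)$, where $\xi\in\T$ is nonzero and finitely supported and $\varphi$ is a nonzero linear functional on $\T$, such that $\varphi(w)$ can be read from $w_k$ whenever $\xi_k\neq0$, and from $Cw_k$ whenever $C\xi_k\neq0$.
\end{definition}

\begin{proposition}\label{pr:shear}
If $\Sigma$ has a shear, then $R(\Sigma)=\infty$ and $\Sigma$ has a time-invariant key that is not affine. Otherwise, all endomorphisms of $\Sigma$ are polynomial, of degree bounded in terms of $\Sigma$, and $R(\Sigma)<\infty$.
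\end{proposition}
\begin{proof}
Given a shear and Lipschitz functions $h_j:\R\to\R$, consider the following self-map of $\T$:
\begin{equation}\label{eq:shear}
w\mapsto w+\sum_{j\in\Z}h_j\big(\varphi(\sigma^jw)\big)\,\sigma^{-j}\xi.
\end{equation}
At each time the sum has a bounded number of nonzero terms. The new state at time $k$ depends only on $w_k$, and the new output only on $Cw_k$, so \eqref{eq:shear} defines an endomorphism. If the Lipschitz constants are uniformly small, each of $L_k,P_k,S_k$ is the identity plus a contraction, and we obtain a key.

Varying a single $h_j$ shows that $\dim\K_T(\Sigma)=\infty$. Taking all $h_j$ equal to one nonlinear $h$ with $h(0)=0$ gives a time-invariant key. It is not affine on finitely supported trajectories, because the shifts of $\xi$ are linearly independent.

Now suppose that there is no shear, and take a smooth endomorphism. Fix an impulse $\xi$ with support $I$, and let $W$ be the finite-dimensional space of restrictions of trajectories to $I$. The formula $g(w)_k=DP_k(w_k)\xi_k$ defines a smooth map $g:W\to\T_I$. Here $g(w)_k$ depends only on $w_k$, and $Cg(w)_k$ only on $Cw_k$. Thus, for $k\in I$ and $v\in W$:
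\[
\partial_vg_k=0\quad\text{if }v_k=0,\qquad\qquad \partial_vCg_k=0\quad\text{if }Cv_k=0.
\]
This is a first-order system with constant coefficients. If its symbol at a complex covector $\varphi\neq0$ annihilated some $\zeta\neq0$, then a nonzero real or imaginary part of $\zeta$, together with one of $\varphi$, would form a shear. So the maximal minors of the symbol vanish simultaneously only at the origin.

By the Nullstellensatz, the ideal of these minors contains all monomials of some degree $j$. By Cramer's rule, each minor, regarded as a differential operator, annihilates $g$. Hence $g$ is a polynomial of degree less than $j$. There are only $m$ impulses up to shifts, so one $j$ serves for all of them. Their values at time $k$ span $\R^n$, and therefore $P_k$, $L_k$ and $S_k$ have degree at most $j$. Lemma \ref{le:smooth} extends this to continuous endomorphisms. Finally, $\K_T(\Sigma)$ lies in a vector space of dimension $O(T)$.
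\end{proof}

For generic plants the alternative is sharper, and it is decided by the dimensions alone.

\begin{theorem}\label{th:rigid}
Let $\kappa_-=\lfloor n/m\rfloor$ and $\kappa_+=\lceil n/m\rceil$, and consider the inequalities:
\begin{equation}\label{eq:ineq}
\kappa_+\,p\geq(\kappa_++1)m-n,\qquad\qquad \kappa_-\,p\leq(\kappa_--1)(n+m).
\end{equation}
If either fails, every plant of these dimensions has a shear. If both hold, every endomorphism of a generic plant is affine.
\end{theorem}
\begin{proof}
Consider two properties of a plant:
\begin{itemize}
\item[(G1)] no nonzero trajectory with zero output is supported in $\kappa_+$ consecutive times;
\item[(G2)] no nonzero linear functional on $\T$ can be read from each of $\kappa_-$ consecutive outputs.
\end{itemize}
Property (G2) says that the following equations in row vectors $c_j\in\R^{1\times p}$ have only the zero solution:
\begin{equation}\label{eq:rows}
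c_jCE=c_{j+1}CH,\qquad 1\leq j<\kappa_-.
\end{equation}

\emph{Existence of shears.} Suppose that the first inequality fails, and let $|I|=\kappa_+$. By \eqref{eq:dimT}, $\dim\T_I\geq(\kappa_++1)m-n>\kappa_+p$, so some nonzero $\xi\in\T_I$ has zero output. The longest chain has length at least $\kappa_+$, so one of its flat variables can be read from every state in $I$. Together they form a shear.

If the second inequality fails, then \eqref{eq:rows} has more unknowns than equations. So some $\varphi\neq0$ can be read from each output in an interval $I$ of length $\kappa_-$. The shortest chain has length at most $\kappa_-$ and supplies an impulse in $\T_I$. We again obtain a shear.

\emph{Genericity.} From now on assume \eqref{eq:ineq}, which forces $\kappa_-\geq2$. Each of (G1) and (G2) says that a matrix depending polynomially on $(A,B,C)$ is injective. To prove that they hold generically, it suffices to give one triple for each.

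If $p\geq m$, then (G1) holds whenever $CB$ is injective. If $p<m$, take $p$ measured chains of length one and $m-p$ chains longer than $\kappa_+$. The first inequality says precisely that $n$ states are enough for this.

For (G2), take $m$ chains, possibly empty, and let $C$ omit $n-p$ coordinates. These split the measured coordinates into $n-p+m$ runs, possibly empty. The second inequality is equivalent to $p\leq(\kappa_--1)(n-p+m)$, so we can make all runs shorter than $\kappa_-$. Then no flat variable occurs in $\kappa_-$ consecutive outputs, and (G2) follows.

For generic $(A,B)$, all chains have length $\kappa_-$ or $\kappa_+$, and the Brunovsk\'y coordinates can be chosen rationally in $(A,B)$. So we may also assume that all $p\times p$ minors of $C$ in these coordinates are nonzero. Then $C$ has maximal rank on every coordinate subspace.

\emph{Rigidity.} By Lemma \ref{le:smooth}, it suffices to treat a smooth endomorphism. Let $Q_k$ and $\bar Q_k$ be the second derivatives of $P_k$ and $S_k$ along an arbitrary trajectory. They are symmetric bilinear maps. By \eqref{eq:key}, the sequence $Q(\xi,w)=(Q_k(\xi_k,w_k))_k$ is a trajectory for all $\xi,w\in\T$, and:
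\begin{equation}\label{eq:hess}
CQ_k(x,x')=\bar Q_k(Cx,Cx').
\end{equation}
We prove $Q=0$, beginning with the following claim:
\begin{equation}\label{eq:claim}
\text{if }\dim\T_I\leq p,\text{ then }Q(\xi,\cdot)=0\text{ for all }\xi\in\T_I.
\end{equation}
Indeed, $Q(\xi,w)\in\T_I$. The values of $\T_I$ at time $k$ form a coordinate subspace of dimension at most $p$, on which $C$ is injective. By \eqref{eq:hess}, $Q(\xi,w)_k$ is then a function of $Cw_k$. Hence each flat variable of $Q(\xi,w)$, as a functional of $w$, can be read from each of $\kappa_-$ consecutive outputs. It vanishes by (G2), which proves \eqref{eq:claim}.

Let $\nu=\dim\T_I$ for $|I|=\kappa_+$. If $p\geq\nu$, then \eqref{eq:claim} applies to every impulse and $Q=0$. Assume now that $p<\nu$. We first show that $\bar Q_k=0$.

Let $X^+$ and $X^-$ be spanned by the values at time $k$ of the impulses whose supports begin at $k$ and end at $k$, respectively. Both are coordinate subspaces of dimension $m$. Since $\kappa_-\geq2$, we have $\T_{\{k\}}=0$, and therefore $Q_k(X^+,X^-)=0$. If $p\leq m$, then $CX^\pm=\R^p$ and \eqref{eq:hess} gives $\bar Q_k=0$.

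If $m<p<\nu$, then there are $a\geq1$ chains of length $\kappa_-$ and $b\geq1$ chains of length $\kappa_-+1$, and $\nu=2a+b$. For $|I|=\kappa_-$ we have $\dim\T_I=a<p$. So \eqref{eq:claim} gives $Q_k(U,\cdot)=0$, where $U$ is the span of the coordinates of the short chains. By symmetry, $Q_k(X^++U,X^-+U)=0$. Both subspaces have dimension $\kappa_-a+b\geq\nu>p$, so again $\bar Q_k=0$.

Thus, for an impulse $\xi$, the trajectory $Q(\xi,w)$ has zero output and is supported in $\kappa_+$ consecutive times. It vanishes by (G1), so $Q=0$. Every state occurs at time $k$ on some trajectory. Hence $P_k$ is affine, and so are $L_k$ and $S_k$.
\end{proof}

\section{Solving the key-refreshing problem}

\subsection{Refreshing the key}
An affine endomorphism is a linear endomorphism plus a trajectory. Define a pencil acting on triples of matrices by:
\[
\mathbf M(\lambda)(L,P,S)=(EL-PE,\ HL-\lambda PH,\ CP-SC),
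\]
and let $\gamma(\Sigma)=\min_{\lambda\in\CC}\dim\ker\mathbf M(\lambda)$. The linear endomorphisms are the sequences $\theta$ with $\mathbf M(\sigma)\theta=0$.

Write the Smith form over $\R[\lambda]$ as $\mathbf M=\mathbf U\operatorname{diag}(\Delta,0)\mathbf W$, where $\mathbf U$ and $\mathbf W$ are unimodular and $\Delta$ is diagonal with nonzero diagonal entries. Let $\mathbf N$ consist of the last $\gamma(\Sigma)$ columns of $\mathbf W^{-1}$. Every linear endomorphism is then uniquely of the form:
\begin{equation}\label{eq:param}
\theta=\theta^{\mathrm{aut}}+\mathbf N(\sigma)\omega.
\end{equation}
Here $\omega$ is an arbitrary sequence in $\R^{\gamma(\Sigma)}$, equal to the last block of $\mathbf W(\sigma)\theta$, and $\theta^{\mathrm{aut}}$ lies in the finite-dimensional space $\mathbf W^{-1}(\sigma)(\ker\Delta(\sigma)\times0)$.

\begin{proposition}\label{pr:affine}
For every plant, the restrictions of affine keys to $0\leq k<T$ form a set of dimension $(m+\gamma(\Sigma))T+O(1)$.
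\end{proposition}
\begin{proof}
Trajectories contribute $n+mT$ parameters. By \eqref{eq:param}, the restricted linear parts lie in a space of dimension at most $\gamma(\Sigma)T+O(1)$. Conversely, if $\omega$ is supported in $[\deg\mathbf N,T-1]$, then $\mathbf N(\sigma)\omega$ is supported in $[0,T-1]$ and determines $\omega$. For small $\omega$, the sequence $I+\mathbf N(\sigma)\omega$ is a key.
\end{proof}

The proof yields a protocol that injects $m+\gamma(\Sigma)$ new parameters per step.

\begin{algorithm}[H]
\caption{Communication with key refreshing}\label{alg}
\begin{algorithmic}[1]
\item[] \textbf{Phase 1: Handshaking}
\STATE Plant: Announce the model and compute $\mathbf N$.
\item[] \textbf{Phase 2: Execution}
\STATE Plant: Extend a secret sequence $\omega$ and a secret trajectory $\xi$ by one sample, ahead of the prediction horizon. Bound the samples so that $\|(\mathbf N(\sigma)\omega)_j\|\leq1/2$ for all $j$.
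\STATE Plant: Use as key the linear maps $I+\mathbf N(\sigma)\omega$, followed by translation by $\xi$.
\STATE Plant: Send $S_k(y_k)$, together with $J_j\circ L_j^{-1}$ and $D_j\circ L_j^{-1}$ for the stage $j$ that enters the horizon.
\STATE Cloud: Solve the encoded problem and return $\tilde u_k$.
\STATE Plant: Apply the input $u_k$ defined by $L_k(x_k,u_k)=(P_k(x_k),\tilde u_k)$.
\end{algorithmic}
\end{algorithm}

A key is a bijection between the feasible trajectories of the two problems and preserves their costs, so it preserves optimality. The encoded problem is still quadratic, and the linear parts of the keys have condition number at most $3$. As in \cite{ST}, decoding uses the state.

\subsection{Quantifying the refresh rate}
The number of unknowns in $\mathbf M(\lambda)\theta=0$ minus the number of equations is $m^2-p(n-p)$. One might expect $\gamma(\Sigma)$ to be the positive part of this number for generic plants. This is false, and we now compute the correction.

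\subsubsection{Preliminaries: representations and their twists}
A \emph{representation} is a triple $V=(E,H,C)$ of arbitrary complex linear maps:
\[
\CC^{n+m}\rightrightarrows\CC^n\rightarrow\CC^p.
\]
We record its dimension vector as $d=(n,m,p)$, where now we only require $n,p,n+m\geq0$. Its \emph{twist} is $V_\lambda=(E,\lambda H,C)$. For a plant, $\ker\mathbf M(\lambda)=\Hom(V_\lambda,V)$. Let:
\[
\gamma(d)=\min_{V,\lambda}\dim\Hom(V_\lambda,V).
\]
The minimum is attained on a dense open set. A surjective $E$ can be normalized to $[\,I\ \ 0\,]$, and real matrices are Zariski dense in complex ones. So an isomorphism-invariant property of general representations holds for generic plants. In particular, $\gamma(\Sigma)\geq\gamma(d)$ for every plant, with equality for a generic plant.

The Euler form $\dim\Hom-\dim\operatorname{Ext}^1$ and its quadratic form are:
\begin{equation}\label{eq:euler}
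\eu d{d'}=mm'+nm'-mn'-(n-p)p',\qquad q(d)=m^2-p(n-p).
\end{equation}
The Euler form has determinant one. Put $(d,d')=\eu d{d'}+\eu{d'}d$. We write $\hom(d,d')$ and $\ext(d,d')$ for the dimensions of $\Hom$ and $\operatorname{Ext}^1$ between independent general representations. A \emph{Schur root} is the dimension vector of a representation $V$ with $\Hom(V,V)=\CC$. The next proposition collects the known results that we need.

\begin{proposition}\label{pr:known}\
\begin{enumerate}
\item A general representation of dimension $d$ is a direct sum of indecomposables of fixed dimensions $d_1,\dots,d_r$, called the \emph{summands} of $d$. A list with sum $d$ is the list of summands if and only if all $d_i$ are Schur roots and $\ext(d_i,d_j)=0$ for $i\neq j$. A Schur root has $q\leq1$, and if $q=1$ its general representations are isomorphic \cite{Kac}.
\item The distinct summands can be ordered so that $\hom(d_i,d_j)=0$ for $i<j$ \cite[Lemma 5.2]{Sch01}. A Schur root with $q=0$ is not twice a dimension vector \cite[Theorem 3.8]{Sch92}.
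\item If $d,d'$ are Schur roots and $\ext(d,d')=0$, then $\hom(d',d)=0$ or $\ext(d',d)=0$ \cite[Theorem 4.1]{Sch92}.
\item If $d$ is a Schur root, a general representation is \emph{stable}: the dimension $d'$ of each proper nonzero subrepresentation satisfies $\eu{d'}d>\eu d{d'}$ \cite[Theorem 6.1]{Sch92}. Nonzero morphisms between stable representations of dimension $d$ are invertible, and their isomorphism classes form a smooth irreducible variety \cite{King}.
\item Let $F$ be a general representation of a Schur root with $q=1$. The representations $V$ with $\Hom(F,V)=\operatorname{Ext}^1(F,V)=0$ form an exact, extension-closed subcategory equivalent to the representations of an acyclic quiver with two vertices. The same holds with the arguments reversed \cite{Sch91}. For such a quiver, every dimension vector with $q<0$ is a Schur root \cite{Kac}.
\end{enumerate}
\end{proposition}

A representation and its twist are far from independent. The following lemma shows that they nevertheless behave as if they were.

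\begin{lemma}\label{le:twist}
If $d$ is a Schur root with $q(d)\leq0$, then $\Hom(V_{-1},V)=0$ for a general $V$ of dimension $d$.
\end{lemma}
\begin{proof}
Otherwise, by semicontinuity, $\Hom(V_{-1},V)\neq0$ for every $V$. If $V$ is stable, so is $V_{-1}$, and there is an invertible $g=(L,P,S)$ with:
\[
EL=PE,\qquad HL=-PH,\qquad CP=SC.
\]
Since $g^2\in\Hom(V,V)=\CC$, we may rescale $g$ to be an involution. The group $G$ of changes of bases has finitely many conjugacy classes of involutions. So for one fixed $g$, the linear space $Z$ of representations satisfying these three relations has $G\cdot Z$ dense.

The centralizer $G_g$ preserves $Z$, and the space of all representations has dimension $\dim G-q(d)$. Density therefore requires $\dim G_g-\dim Z\leq q(d)$. Let $t_1,t_2,t_3$ be the traces of $L,P,S$. Counting matrix blocks in the eigenspaces of $g$ gives:
\[
2(\dim G_g-\dim Z)=q(d)+t_1^2+t_2^2-t_2t_3+t_3^2.
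\]
Hence $t_1^2+t_2^2-t_2t_3+t_3^2\leq q(d)\leq0$. It follows that $q(d)=0$ and that all traces vanish. Then $d$ is twice a dimension vector, contrary to Proposition \ref{pr:known}(2).
\end{proof}

\begin{lemma}\label{le:sum}
If $d_1,\dots,d_r$ are the summands of $d$, then:
\[
\gamma(d)=q(d)+\sum_{i=1}^r\max\{0,-q(d_i)\}.
\]
\end{lemma}
\begin{proof}
Since $\eu{d_i}{d_j}\geq0$ for $i\neq j$, the right-hand side equals $\sum_{i,j}\max\{0,\eu{d_i}{d_j}\}$. For $V=\bigoplus V_i$, the $(i,j)$ term is a lower bound for $\dim\Hom((V_i)_\lambda,V_j)$. All of these bounds are attained when $\lambda=-1$ and the $V_i$ are independent and general. This follows from Proposition \ref{pr:known}(1) if $i\neq j$ or $q(d_i)=1$, and from Lemma \ref{le:twist} otherwise.
\end{proof}

It remains to eliminate the summands from this formula. The form $q$ has signature $(2,1)$, and $\Cone=\{d\in\R^3:q(d)\leq0,\ n\geq0\}$ is one of its two solid light cones. Its integer points are dimension vectors. We use two standard facts. First, $(w,w')\leq0$ for $w,w'\in\Cone$, strictly if $w$ is in the interior $\Cone^\circ$ and $w'\neq0$. Second, if $q(e)=1$, then the reflection $w\mapsto w-(e,w)e$ preserves $\Cone$.

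\begin{definition}
Let $e,d$ be dimension vectors with $q(e)=1$. We say that $e$ \emph{cuts} $d$ if $\eu ed>0$, $\eu de>0$ and $d-\eu ed\,e\in\Cone^\circ$.
\end{definition}

The reflection exchanges $d-\eu ed\,e$ and $d-\eu de\,e$, so either vector may be used in this definition. Note that:
\begin{equation}\label{eq:cut}
q\big(d-\eu ed\,e\big)=q(d)-\eu ed\eu de.
\end{equation}
Let $\tau=(1+\sqrt5)/2$, and introduce the coordinates:
\[
s=m+2p-n,\qquad X=n-\tau(2m-p),\qquad Y=n+\tau^{-1}(2m-p).
\]
Substitution in \eqref{eq:euler} gives:
\begin{equation}\label{eq:gold}
5\eu d{d'}=ss'+\tau^{-1}XY'-\tau YX',\qquad 5q(d)=s^2-XY.
\end{equation}
Moreover, $n$ is a positive combination of $X$ and $Y$.

\begin{lemma}\label{le:basis}
Suppose that $f$ cuts some vector. Then the coordinate $n$ of $f$ is positive, and there are $z_1,z_2$ on the boundary of $\Cone$ and numbers $\varepsilon>0$, $\mu\geq1$ with:
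\[
\eu f{z_i}=0,\quad\eu{z_1}f=1,\quad\eu{z_2}f=-1,\quad\eu{z_1}{z_2}=\varepsilon,\quad\eu{z_2}{z_1}=-\varepsilon-\mu.
\]
\end{lemma}
\begin{proof}
Let $(s,X,Y)$ be the coordinates of $f$, so that $s^2-XY=5$. The boundary rays of $\Cone$ are spanned by $z(\zeta)=(\zeta,\zeta^2,1)$, with one further ray at $\zeta=\infty$. We have:
\[
5\eu f{z(\zeta)}=-\tau Y\zeta^2+s\zeta+\tau^{-1}X.
\]
The plane $\eu f\cdot=0$ meets $\Cone^\circ$, so it contains two boundary rays. Thus the discriminant $s^2+4XY=5s^2-20$ is positive. As $s$ is an integer, $s^2\geq9$ and $XY>0$. Since $n\geq0$, we get $X,Y,n>0$. Changing the sign of the first coordinate preserves \eqref{eq:gold} and $\Cone$, so we may assume $s>0$.

The roots $\zeta_1>0>\zeta_2$ satisfy $s=\tau Y(\zeta_1+\zeta_2)$ and $X=-\tau^2Y\zeta_1\zeta_2$. For $\{i,j\}=\{1,2\}$ put $\pi_i=\zeta_i+\tau^2\zeta_j$. Then $\pi_2>0$ and $Y^2\pi_1\pi_2=s^2-XY=5$, so $\pi_1>0$. From \eqref{eq:gold}:
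\[
5\eu{z(\zeta_i)}f=\sqrt5\,Y\zeta_i\pi_i,\qquad 5\eu{z(\zeta_1)}{z(\zeta_2)}=\tau^{-1}(\zeta_1-\zeta_2)\pi_1.
\]
Positive multiples $z_i$ of $z(\zeta_i)$ therefore satisfy the stated equalities, with $\varepsilon>0$ and $\mu=-(z_1,z_2)$. The reflection $z_1-f$ of $z_1$ lies in $\Cone$, so $1-\mu=(z_1-f,z_2)\leq0$.
\end{proof}

The next lemma is what removes the need to recognize Schur roots.

\begin{lemma}\label{le:trans}
If $f$ cuts $e$ and $e$ cuts $d$, then $f$ cuts $d$ and:
\[
\eu fd\eu df\geq\eu ed\eu de.
\]
\end{lemma}
\begin{proof}
Take $z_1,z_2,\varepsilon,\mu$ from Lemma \ref{le:basis}, and put $\delta=\varepsilon+\mu$, $\alpha=\eu fe$ and $\beta=\eu ef$. Since $f$ cuts $e$, we have $e=\alpha f+e_1z_1+e_2z_2$ with $e_1,e_2>0$, and:
\[
\beta=\alpha+e_1-e_2,\qquad\mu e_1e_2=\alpha\beta-1.
\]
As $\alpha$ and $\beta$ are integers, $\alpha\beta\geq2$. We claim that:
\begin{equation}\label{eq:half}
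2\mu e_2\geq\alpha,\qquad 2\mu e_1\geq\beta.
\end{equation}
The first inequality is clear if $e_2\geq\alpha$. Otherwise $e_1<\beta$, and $\mu e_2>(\alpha\beta-1)/\beta\geq\alpha/2$. The second is symmetric.

Write $d=ce+w$ with $c=\min\{\eu ed,\eu de\}>0$. Then $w\in\Cone^\circ$, both $\eu ew$ and $\eu we$ are nonnegative, and one of them is zero. Expand $w=af+w_1z_1+w_2z_2$, where $a=\eu fw$, and put $b=\eu wf=a+w_1-w_2$. We show that $a,b\geq0$.

Pairing $w$ with the vectors $z_2$, $z_1$, $z_1-f$ and $z_2+f$ of $\Cone$ gives:
\[
\mu w_1\geq-a,\qquad\mu w_2\geq a,\qquad\mu w_2\geq-b,\qquad\mu w_1\geq b.
\]
Direct expansion gives:
\begin{align*}
0\leq\delta\eu ew+\varepsilon\eu we&=\delta\beta a+\varepsilon\alpha b-(\delta+\varepsilon)\mu e_2w_1,\\
0\leq\varepsilon\eu ew+\delta\eu we&=\varepsilon\beta a+\delta\alpha b-(\delta+\varepsilon)\mu e_1w_2.
\end{align*}
If $a<0$, then $w_1>0$ and $w_2\geq a/\mu\geq a$, so $b\leq w_1$. The first right-hand side is then less than $\varepsilon w_1(\alpha-2\mu e_2)$, which is nonpositive by \eqref{eq:half}. This is a contradiction. If $b<0$, then likewise $w_2>0$ and $a\leq w_2$, and the second line gives a contradiction.

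Thus $\eu fd=c\alpha+a$ and $\eu df=c\beta+b$ are positive. The vector $w-af$ lies between $w$ and its reflection $w-(a+b)f$, so it belongs to $\Cone^\circ$. Hence $d-\eu fd\,f=c(e-\alpha f)+(w-af)\in\Cone^\circ$, and $f$ cuts $d$.

Finally, $e-\min\{\alpha,\beta\}f\in\Cone$ gives $(e,w)\leq\min\{\alpha,\beta\}(a+b)\leq\alpha b+\beta a$. Therefore:
\[
(c\alpha+a)(c\beta+b)\geq c^2+c\,(e,w)=\eu ed\eu de.\qedhere
\]
\end{proof}

The shape of the decomposition in part (a) below is known \cite[Section 6]{DW02}. We include the short argument.

\begin{lemma}\label{le:schur}\
\begin{enumerate}
\item[(a)] If $d$ has a summand with $q<0$ and at least one more summand, then some summand of $d$ cuts $d$.
\item[(b)] If a Schur root $f$ cuts $d$, then $\gamma(d)=\eu fd\eu df$.
\item[(c)] A dimension vector $e$ with $q(e)=1$ is a Schur root or is cut by one.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $v$ be a summand with $q(v)<0$. Any other member $f$ of the list has $(f,v)\geq0$, so $f\notin\Cone$ and $q(f)=1$. Suppose that two distinct such vectors occur. By Proposition \ref{pr:known}(2), they and $v$ have, in some order, a triangular Gram matrix for the Euler form. Its determinant is $q(v)<0$. This is impossible, because the Euler form has determinant one and so every $3\times3$ Gram determinant is a square. Thus $d=cf+v$ with $c\geq1$. Both $\eu fv$ and $\eu vf$ are nonnegative and one of them is zero, so $f$ cuts $d$.

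(b) Write $d=cf+v$ with $c=\min\{\eu fd,\eu df\}$. Suppose that $\eu fv=0\leq\eu vf$, the other case being symmetric. Let $g_1,g_2$ be the dimension vectors of the simple objects of the subcategory in Proposition \ref{pr:known}(5). Together with $f$ they have a unitriangular Gram matrix, so they form a basis of $\Z^3$. Hence $v=v_1g_1+v_2g_2$ with integers $v_i$.

We have $q(v)=v_1^2+v_2^2-rv_1v_2<0$, where $r$ is the number of arrows of the smaller quiver. So the $v_i$ have the same sign, which is positive because $v$ is a dimension vector. It follows that $v$ is a Schur root with $\ext(f,v)=0$. Proposition \ref{pr:known}(3) and $\eu vf\geq0$ give $\ext(v,f)=0$. The summands of $d$ are therefore $v$ and $c$ copies of $f$. Lemma \ref{le:sum} and \eqref{eq:cut} give $\gamma(d)=q(d)-q(v)=\eu fd\eu df$.

(c) Suppose that $e$ has several summands $e_i$. By (a), we may assume that all $q(e_i)\geq0$. Then $1=\sum_{i,j}\eu{e_i}{e_j}$ is a sum of nonnegative integers, and pairs of summands in $\Cone$ contribute zero. So there are summands $f,z$ with $q(f)=1$ and $q(z)=\eu fz=\eu zf=0$.

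The forms $\eu z\cdot$ and $\eu\cdot z$ vanish on the plane spanned by $f$ and $z$, so they are proportional. By \eqref{eq:gold}, the vectors $(s,-\tau Y,\tau^{-1}X)$ and $(s,\tau^{-1}Y,-\tau X)$ are proportional, where $(s,X,Y)$ are the coordinates of $z$. But $s^2=XY\neq0$, since $z$ is an integer vector with $n>0$ and $\tau$ is irrational. This is a contradiction.
\end{proof}

\subsubsection{Main results}
Let $d=(n,m,p)$ be the dimensions of a plant. Call an integer triple $e=(n',m',p')$ \emph{admissible} if $n',m'\geq1$, $0\leq p'\leq n'$, and:
\[
m'^2-p'(n'-p')=1,\qquad 1\leq\eu ed\leq n/n',
\]
with $\eu\cdot\cdot$ as in \eqref{eq:euler}. There are finitely many such triples, since $n'\leq n$. Define:
\begin{equation}\label{eq:Gamma}
\Gamma(n,m,p)=\max\Big(\big\{0,\ m^2-p(n-p)\big\}\cup\big\{\eu ed\eu de:e\text{ admissible}\big\}\Big).
\end{equation}
We can now solve Problem \ref{pb:2}.

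\begin{theorem}\label{th:main}
Every plant satisfies $\gamma(\Sigma)\geq\Gamma(n,m,p)$, with equality for a generic plant. If one of the inequalities \eqref{eq:ineq} fails, then $R(\Sigma)=\infty$ for every plant. If both hold, then:
\[
R(\Sigma)\geq m+\Gamma(n,m,p)
\]
for every plant. In that case equality holds for a generic plant, and Algorithm \ref{alg} attains its rate.
\end{theorem}
\begin{proof}
By Proposition \ref{pr:shear}, Theorem \ref{th:rigid} and Proposition \ref{pr:affine}, it suffices to prove that $\gamma(d)=\Gamma(n,m,p)$.

Clearly $\gamma(d)\geq\max\{0,q(d)\}$. Let $e$ be admissible with $\eu ed\eu de>\max\{0,q(d)\}$. The vector $d-\eu ed\,e$ has $q<0$ by \eqref{eq:cut}, and its coordinate $n$ is nonnegative by admissibility. So $e$ cuts $d$. By Lemmas \ref{le:schur}(c) and \ref{le:trans}, some Schur root cuts $d$ with a product at least as large. Lemma \ref{le:schur}(b) gives $\gamma(d)\geq\eu ed\eu de$. Hence $\gamma(d)\geq\Gamma(n,m,p)$.

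Conversely, suppose that $\gamma(d)>\max\{0,q(d)\}$. By Lemma \ref{le:sum}, $d$ has a summand with $q<0$ and at least one more summand. By Lemma \ref{le:schur}, a summand $f=(n',m',p')$ cuts $d$, and $\gamma(d)=\eu fd\eu df$. Lemma \ref{le:basis} gives $n'\geq1$. The maps $E$ and $C$ are surjective in a general representation, hence in its summands, so $m'\geq0$ and $p'\leq n'$. Then $q(f)=1$ gives $m'\geq1$, and cutting gives $1\leq\eu fd\leq n/n'$. Thus $f$ is admissible.
\end{proof}

The last set in \eqref{eq:Gamma} cannot be omitted. For example, $d=(15j,7j,10j)$ satisfies \eqref{eq:ineq} for every $j\geq1$, and the pencil $\mathbf M$ has $j^2$ more equations than unknowns. Yet $e=(4,2,3)$ is admissible, with $\eu ed=2j$ and $\eu de=j$. Every such plant can therefore renew at least $2j^2$ parameters of the linear part of its key at each step.

At the other extreme, we can list all keys.

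\begin{corollary}\label{co:trivial}
If $\Gamma(n,m,p)=0$ and $m^2<p(n-p)$, then every key of a generic plant is trivial. Both hypotheses hold when:
\begin{equation}\label{eq:94}
4p(n-p)\geq9m^2.
\end{equation}
For every $c<9/4$ there are dimensions with $p(n-p)\geq cm^2$ in which every plant has an infinite refresh rate.
\end{corollary}
\begin{proof}
For a generic plant $\gamma(\Sigma)=0$, so the space of linear endomorphisms is finite-dimensional by \eqref{eq:param}. A shear would make it infinite-dimensional, by \eqref{eq:shear} with linear $h_j$. Thus \eqref{eq:ineq} holds, and all keys of a generic plant are affine by Theorem \ref{th:rigid}.

By Lemma \ref{le:sum}, $d$ has a summand with $q<0$. By Lemma \ref{le:schur}(a) and (b) it has no other, so $d$ is a Schur root. Replacing $(E,H)$ by invertible linear combinations preserves subrepresentations. This gives an action of $PGL_2(\CC)$ on the variety of stable isomorphism classes. The action is nontrivial by Lemma \ref{le:twist}, hence faithful, because $PGL_2(\CC)$ is simple. In particular the torus of twists acts faithfully, and a faithful torus action on a smooth irreducible variety is generically free. So, for a generic plant, $\ker\mathbf M(\lambda)=0$ for $\lambda\neq0,1$, and $\ker\mathbf M(1)=\CC I$.

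The shift $\sigma$ acts invertibly on the complexified space of linear endomorphisms. We have just shown that its only eigenvalue is $1$, with eigenspace $\CC I$. If the space were larger than $\CC I$, a Jordan chain would give an endomorphism $\theta_k=\theta_0+kI$. The sequence $\exp\theta_k$ would also satisfy \eqref{eq:key}, and would be an eigenvector with eigenvalue $\exp(1)$. So the linear part of every key is a constant scalar.

Now assume \eqref{eq:94}, which implies $q(d)<0$, and suppose that $\Gamma>0$. Then some admissible $e$ has $\eu ed>0$ and $\eu de>0$. With $\ell=n-p$ and $\ell'=n'-p'$, adding these inequalities gives:
\[
p\ell'+\ell p'<2mm'.
\]
If $m'\geq2$, then $p'\ell'=m'^2-1$ and the inequality of the means give $p\ell<\frac43m^2$. If $m'=1$, then $p'\in\{0,n'\}$, so $n'r<2m$ for one $r\in\{p,\ell\}$. Moreover, $\eu ed>0$ gives $n<(n'+1)m$. Hence:
\[
p\ell=r(n-r)<2m^2+r(m-r)\leq\tfrac94m^2.
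\]
Both cases contradict \eqref{eq:94}.

Finally, $(n,m,p)=(10j-1,2j,9j)$ has $\kappa_-=4$ and violates the second inequality in \eqref{eq:ineq}, while $p(n-p)/m^2\to9/4$ as $j\to\infty$.
\end{proof}

For the generic plants of Corollary \ref{co:trivial}, a constant symmetry is a scaling followed by the addition of an equilibrium. Hence $\dim\K_{n,m,p}(\Sigma)=m+1$, whereas a generic pair $(A,B)$ has a symmetry group of dimension $m^2+m$. The dimension for the pair is thus only an upper bound, as in \cite[Lemma 4.4]{ST}, although the arXiv version of \cite{ST} also states it as a lower bound in Scenario 3.

\section{Side knowledge}\label{se:side}

When all keys are affine, the refresh rate is the threshold rate of leakage. Following \cite{ST}, we model side knowledge by a smooth map of constant rank on the set of keys. The uncertainty set consists of the costs, constraints and trajectories obtained by decoding the cloud's data with the keys consistent with that knowledge.

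\begin{proposition}\label{pr:side}
Suppose that all keys of $\Sigma$ are affine, and that the matrix of each $D_k$, including its constant column, has full column rank.
\begin{enumerate}
\item[(a)] If the cloud learns the value of a smooth map $\rho:\K_T(\Sigma)\to\R^j$ of constant rank, then the uncertainty set for the times $0\leq k<T$ has dimension at least $R(\Sigma)T-j-O(1)$.
\item[(b)] There is a leak of $R(\Sigma)$ scalars per step which, together with finitely many further scalars, determines the key.
\end{enumerate}
\end{proposition}
\begin{proof}
The restrictions of linear endomorphisms to a finite interval form a finite-dimensional algebra. Its units are its elements that consist of invertible matrices. Units lift along surjections of finite-dimensional algebras, so by successively enlarging the interval every unit extends to a key. Thus $\K_T(\Sigma)$ is open in a vector space, whose dimension is $R(\Sigma)T+O(1)$ by Proposition \ref{pr:affine}.

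A nonempty fibre of $\rho$ is a submanifold of codimension at most $j$. The received constraints $\tilde D_k$ also have full column rank, so the decoded constraints $\tilde D_k\circ L_k$ depend injectively and affinely on the key. Decoding is therefore an embedding, which proves (a).

For (b), reveal at each step the $\gamma(\Sigma)$ entries of $\omega_k$ in \eqref{eq:param} and the $m$ new flat variables of the added trajectory, and reveal $\theta^{\mathrm{aut}}$ once.
\end{proof}

Prior knowledge about the objective must be counted in $\rho$. For instance, if the cloud knows that the constraints never change, then the received $\tilde D_k$ reveal $L_k\circ L_0^{-1}$, and refreshing gains nothing. Refreshing is useful when the private objective itself evolves.

\section{Conclusion}

We determined how fast a generic linear plant can renew a continuous memoryless key without changing the model held by the cloud. Depending only on $(n,m,p)$, either the key can absorb an arbitrary function at every step, or it is necessarily affine and gains exactly $m+\Gamma(n,m,p)$ parameters per step. In the second regime, nonlinear keys offer a generic plant no advantage. For nongeneric plants we obtained the exact rate of affine keys and a criterion for the full rate to be finite. We have not computed the additional contribution of polynomial keys for those plants, nor have we treated encoders with memory.

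\end{document}
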